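# Slowest Growth of Two Classes of Merit Functions for Symmetric Cone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen proved that the EP merit functions and the implicit Lagrangian merit function of a symmetric cone linear complementarity problem are coercive when the linear transformation has the P-property. We determine how much growth survives when coerciveness is the only assumption. Over all symmetric cones, the possible growth orders in either class are exactly 4 and the rational numbers in $(0,2]$. Over the Lorentz cone of dimension $n\ge3$, every coercive EP merit function grows at least like $\|x\|^{2/n}$, and this order is attained. For the implicit Lagrangian, the smallest order lies between $4/(6n+1)$ and $4/(n-1)$. In particular, this function can be coercive without the $R_0$-property, which is impossible over the orthant. Over the cone of $q\times q$ positive semidefinite matrices, the smallest order in both classes is $2^{-\Theta(q^2)}$ as $q\to\infty$.

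**Keywords** Symmetric cone complementarity problem · EP merit functions · Implicit Lagrangian function · Coerciveness · Growth order

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of dimension $n$, with Jordan product $\circ$ and cone of squares $\mathcal K$. For a linear transformation $L$ of $\mathbb V$ and $b\in\mathbb V$, the symmetric cone linear complementarity problem (SCLCP) asks for $x$ with
$$x\in\mathcal K,\qquad Lx+b\in\mathcal K,\qquad \langle x,Lx+b\rangle=0. \tag{1}$$
A standard approach is to minimize a merit function, whose coerciveness keeps the iterates of a descent method bounded [1]. We consider the EP-functions of Evtushenko and Purtov [2] and the implicit Lagrangian of Mangasarian and Solodov [3], in the forms given for symmetric cones in [4, 5]:
$$\phi_\alpha(x,y):=-x\circ y+\tfrac1{2\alpha}[(x+y)_-]^2,\qquad 0<\alpha\le1,$$
$$\phi_\beta(x,y):=-x\circ y+\tfrac1{2\beta}[(x_-)^2+(y_-)^2],\qquad 0<\beta<1,$$
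$$\phi_{\rm MS}(x,y):=x\circ y+\tfrac1{2\alpha}\big\{[(x-\alpha y)_+]^2-x^2+[(y-\alpha x)_+]^2-y^2\big\},\qquad 0<\alpha\ne1.$$
Here $x_+$ and $x_-$ are the projections of $x$ onto $\mathcal K$ and $-\mathcal K$. The corresponding merit functions $\frac12\|\phi(x,Lx+b)\|^2$ are denoted by $f_\alpha$, $f_\beta$ and $f_{\rm MS}$.

Pan and Chen [6, Theorems 3.1 and 4.1] showed that all three are coercive if $L$ has the P-property, partially extending the work of Tseng [7] on the orthant. Their proofs in fact use only the weaker $R_0$-property. Over the orthant, the implicit Lagrangian is comparable to the squared natural residual [8], so the $R_0$-property is also necessary for its coerciveness. For related merit functions over second-order cones, bounded level sets are known under conditions of $R_0$ type, or under monotonicity and strict feasibility; see [9]. Pham and Nguyen [10] studied the growth of the natural residual for polynomial problems over the orthant. General effective Łojasiewicz inequalities [11] give exponents that are exponentially small in the number of variables.

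This paper asks what an extension of the linear theorems of [6] beyond the $R_0$-property can guarantee. For each of the three functions $f$, the minimum of $f$ on the sphere $\|x\|=t$ is semialgebraic in $t$. Hence, for large $t$, it either vanishes or is comparable to $t^{\gamma}$ for a rational $\gamma$. We call $\gamma=\gamma(f)$ the *growth order*, and put $\gamma(f)=-\infty$ in the first case. Thus $f$ is coercive if and only if $\gamma(f)>0$.

The functions $f_\alpha$ and $f_\beta$ always have the same order. Let $\gamma_{\rm EP}(\mathcal K)$ and $\gamma_{\rm MS}(\mathcal K)$ be the infima of the positive orders of $f_\alpha$ and $f_{\rm MS}$ over all data $(L,b)$. We prove the following.

| Cone $\mathcal K$ | $\gamma_{\rm EP}(\mathcal K)$ | $\gamma_{\rm MS}(\mathcal K)$ |
|---|---|---|
| Nonnegative orthant | $2$ | $4$ |
| Lorentz cone in $\mathbb R^n$, $n\ge3$ | $2/n$ | between $4/(6n+1)$ and $4/(n-1)$ |
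| Semidefinite cone of order $q\to\infty$ | $2^{-\Theta(q^2)}$ | $2^{-\Theta(q^2)}$ |

The first row is elementary and is included for comparison. To our knowledge, the other two rows are new. The second replaces the general exponential estimate by an exact value for the EP functions. The third shows that the general estimate has the right form over the semidefinite cone. By contrast, the exponents in local error bounds for linear matrix inequalities of order $q$ are never smaller than $2^{-q}$ [12].

Over the Lorentz cone we use the matrix pencil $L-\mu J$, as in [13]. The main new step is a lemma that rounds the exponents of an arc on the cone to half-integers. Its proof splits a non-Archimedean norm and a quadratic form simultaneously, in the spirit of [14]. The semidefinite examples combine the classical repeated squaring construction (see [11, Example 1]) with Strassen's idea [15] of extracting quadratically many scalar products from one matrix product by means of quadratic weights.

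Throughout, $A\lesssim B$ means that $A$ is at most a constant multiple of $B$, and $A\asymp B$ means $A\lesssim B\lesssim A$. These constants may depend on the algebra, the data, the parameters, and the arc or sequence under consideration. The letters $c$ and $C$ in Sects. 4 and 5 denote positive absolute constants.

## 2 Preliminaries

We refer to [16] for Euclidean Jordan algebras. The unit element is $e$, and $\lambda_{\min}(x)$ and $\lambda_{\max}(x)$ are the extreme eigenvalues of $x$. The map $x\mapsto(x_+)^2$ is smooth at invertible elements, and its derivative multiplies each Peirce space by the corresponding divided difference of $\lambda\mapsto(\lambda_+)^2$; see [17]. Let
$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K:\ x\circ y=0\}=\{(z_+,-z_-):\ z\in\mathbb V\}.$$
This is a closed semialgebraic cone of dimension $n$, and it is the zero set of each of $\phi_\alpha,\phi_\beta,\phi_{\rm MS}$. A pair in $\mathcal C$ is *strictly complementary* if $x+y\in\operatorname{int}\mathcal K$. The transformation $L$ has the *$R_0$-property* if $(u,Lu)\in\mathcal C$ only for $u=0$. The P-property implies the $R_0$-property [18].

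In the Lorentz algebra $\mathcal L^n$ we write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}$. Then $x\circ y=(\langle x,y\rangle,x_0\bar y+y_0\bar x)$, and the eigenvalues of $x$ are $x_0\pm\|\bar x\|$. Put
$$Jx:=(x_0,-\bar x),\qquad Q(x):=\langle x,Jx\rangle=\lambda_{\min}(x)\lambda_{\max}(x),$$
so that $x\circ Jx=Q(x)e$. A pair in $\mathcal C$ with both members nonzero has the form $(u,\mu Ju)$, with $u\in\partial\mathcal K$ and $\mu>0$. The algebra of real symmetric $q\times q$ matrices is $\mathbb S^q$.

We write $\Delta(x,y)$ for the distance from $(x,y)$ to $\mathcal C$, and set
$$\Psi(x,y):=\|x\circ y\|+\|x_-\|^2+\|y_-\|^2.$$

**Lemma 2.1** *The following hold in every Euclidean Jordan algebra.*

(a) $\|\phi_\alpha\|\asymp\|\phi_\beta\|\asymp\Psi$.

(b) $\Delta^2\lesssim\|\phi_{\rm MS}\|$. *If $x\in\mathcal K$, then $\|\phi_{\rm MS}(x,y)\|=\|\phi_{\rm MS}(y,x)\|\lesssim\|y\|^2$.*

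(c) $\Psi(x,y)\lesssim\|(x,y)\|\,\Delta(x,y)$. *In a conic neighborhood of a strictly complementary pair, the reverse estimate holds and $\phi_{\rm MS}$ is smooth.*

*Proof* (a) By [6, Lemma 3.3], applied to each simple factor, both norms are $\gtrsim\|x_-\|^2+\|y_-\|^2$. Since $\|(x+y)_-\|\le\|x_-\|+\|y_-\|$, the claim follows from the triangle inequality.

(b) By [6, Lemma 4.2], $\|\phi_{\rm MS}\|\gtrsim\|r\|^2$, where $r=x-(x-\kappa y)_+$ and $\kappa=\min\{\alpha,1/\alpha\}$. Since $(x-r,y-r/\kappa)\in\mathcal C$, this gives the first estimate. For the second, write
$$2\alpha\phi_{\rm MS}(x,y)=(\alpha^2-1)y^2-[(x-\alpha y)_-]^2+[(y-\alpha x)_+]^2 .$$
If $x\in\mathcal K$, the two projections have norms at most $\alpha\|y\|$ and $\|y\|$.

(c) The function $\Psi$ is locally Lipschitz, is positively homogeneous of degree two, and vanishes on $\mathcal C$. This gives the first estimate. The pair $((x-y)_+,-(x-y)_-)\in\mathcal C$ differs from $(x,y)$ by $\frac12(x+y-|x-y|)$ in each component. Near a strictly complementary pair, $x+y$ and $|x-y|$ are the square roots of $(x+y)^2$ and $(x+y)^2-4x\circ y$. The square root is locally Lipschitz on $\operatorname{int}\mathcal K$, so $\Delta\lesssim\|x\circ y\|$ there, and we conclude by homogeneity. Finally, $x-\alpha y$ and $y-\alpha x$ are invertible near such a pair. □

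**Proposition 2.1** *Let $f$ be $f_\alpha$, $f_\beta$ or $f_{\rm MS}$. If $L$ has the $R_0$-property, then $\gamma(f)=4$. Otherwise $\gamma(f)\le2$.*

*Proof* Homogeneity and local Lipschitz continuity give $\phi(x,Lx+b)=\phi(x,Lx)+O(\|x\|)$ for large $x$. The first term has norm $\asymp\|x\|^2$ under the $R_0$-property, and otherwise vanishes on a ray. □

We often use the fact that a system of linear equations is solvable if its residual can be made arbitrarily small.

**Proposition 2.2** *For $\mathcal K=\mathbb R^n_+$, we have $\gamma_{\rm EP}(\mathcal K)=2$ and $\gamma_{\rm MS}(\mathcal K)=4$.*

*Proof* If $(u,Lu)\in\mathcal C$, then Lemma 2.1(b), applied to each coordinate, shows that $f_{\rm MS}$ is bounded on $\mathbb R_+u$. With Proposition 2.1, this gives the second assertion.

Suppose that $\gamma(f_\alpha)<2$. Take a sequence with $\|x\|\to\infty$, $x/\|x\|\to u$ and $\Psi(x,Lx+b)=o(\|x\|)$. Then $(u,Lu)\in\mathcal C$. Moreover, $(Lx+b)_i\to0$ if $u_i>0$, and $x_i\to0$ if $(Lu)_i>0$. Hence all these affine functions vanish at some point $w$, and $f_\alpha$ is bounded on $w+\mathbb R_+u$. The order 2 is attained for $L=0$ and $b=e$. □

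We close this section with some notation for semialgebraic arcs; see [19, 20]. The minimum of $f$ on large spheres is attained along a semialgebraic arc, and a semialgebraic function of a small parameter $\delta>0$ has a convergent Puiseux expansion. Let $\mathbb P$ be the field of convergent real Puiseux series, ordered by the sign for small $\delta$. Let $\mathbb P_1$ and $\mathbb P_2$ be the subfields of series with exponents in $\mathbb Z$ and $\frac12\mathbb Z$. A positive element of $\mathbb P_1$ has its square root in $\mathbb P_2$.

For a scalar or vector series, define $\deg\xi$ by $\|\xi\|\asymp\delta^{-\deg\xi}$, with $\deg0=-\infty$. Let $\xi^0$ be the sum of the terms of $\xi$ with integer exponents. The map $\xi\mapsto\xi^0$ is $\mathbb P_1$-linear and does not increase the degree.

## 3 Growth of $f_\alpha$ and $f_\beta$ over the Lorentz Cone

In this section $\mathbb V=\mathcal L^n$ with $n\ge3$. We abbreviate $t=\|x\|$, $y=Lx+b$ and $\sigma=\lambda_{\min}(x)$. For $\mu\in\mathbb R$, put
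$$E(x,\mu):=t\big(\|y-\mu Jx\|+|\mu\sigma|\big)+(\sigma_-)^2+(t\mu_-)^2 .$$

**Lemma 3.1** *For $t\ge1$ and bounded $\mu$, we have $\Psi(x,y)\lesssim E(x,\mu)$. Conversely, if $t\to\infty$ and $\Psi(x,y)=o(t^2)$, then $\mu=y_0/x_0$ is bounded and $E(x,\mu)\lesssim\Psi(x,y)$.*

*Proof* Let $\eta=y-\mu Jx$, so that
$$x\circ y=\mu Q(x)e+x\circ\eta. \tag{2}$$
The first assertion follows from (2) and the estimates $|Q(x)|\lesssim t|\sigma|$, $\|y_-\|\lesssim\|\eta\|+|\sigma_-|+t|\mu_-|$ and $\|\eta\|\lesssim t$.

For the converse, $\|x_-\|=o(t)$ gives $x_0\asymp\lambda_{\max}(x)\asymp t$. With $\mu=y_0/x_0$ we have $\eta_0=0$ and $x_0\bar\eta=x_0\bar y+y_0\bar x$. Hence $t\|\eta\|\lesssim\Psi$, and (2) gives $t|\mu\sigma|\lesssim\Psi$. Finally, $|\sigma_-|\lesssim\|x_-\|$ and $t|\mu_-|\lesssim\|y_-\|$. □

For $0<\omega<1/2$ and $d\in\mathbb R$, let $[d]=[d]_\omega$ be the integer nearest to $d$ if it is within distance $\omega$ of $d$, and let $[d]=\lfloor d\rfloor+1/2$ otherwise. This rounding is nondecreasing and odd, commutes with integer translations, and fixes $\frac12\mathbb Z$. The mean of $[d]_\omega$ over $\omega\in(0,1/2)$ equals $d$.

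Let $\Gamma:=\{(x,\lambda_{\min}(x))\}\subset\mathbb R^{n+1}$ and $\tilde Q(x,\sigma):=Q(x-\sigma e)$. The quadratic form $\tilde Q$ has exactly one positive square, and $\Gamma$ is the boundary of one of the two components of $\{\tilde Q>0\}$. We say that a vector series lies in $\Gamma$ if its values do for small $\delta$.

**Lemma 3.2** *Let $T_1,\dots,T_k$ be affine forms on $\mathbb P^{n+1}$ with coefficients in $\mathbb P_1$, including the coordinate functions. Suppose that $z\in\mathbb P^{n+1}$ lies in $\Gamma$ and that*
$$\deg T_jz\le d_j\quad\text{for all }j, \tag{3}$$
*where $d_j\in\mathbb Q$. Then, for every $\omega$, there is $z'\in\mathbb P_2^{n+1}$ in $\Gamma$ with $\deg T_jz'\le[d_j]$ for all $j$.*

*Proof* We first choose coordinates. Let $\ell_j$ be the linear part of $T_j$, and let $D(v):=\max_j(\deg\ell_j(v)-d_j)$. Call a basis $(v_i)$ of $\mathbb P_1^{n+1}$ *adapted* if
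$$D\Big(\sum_iX_iv_i\Big)=\max_iD(X_iv_i)\quad\text{for all }X\in\mathbb P^{n+1}.$$
Choose $n+1$ of the forms $\delta^{d_j}\ell_j$ whose determinant has the largest degree. By Cramer's rule, the others are combinations of these with bounded coefficients. Hence the basis dual to the chosen $\ell_j$ is adapted.

Normalize an adapted basis by $\hat v_i=\delta^{D(v_i)}v_i$, so that $D(\hat v_i)=0$. Adding a bounded multiple of one $\hat v_i$ to another preserves adaptedness, provided that the corresponding multiplier for the $v_i$ lies in $\mathbb P_1$. Let $G$ be the Gram matrix of $\tilde Q$ in the normalized basis. Choose an entry of largest degree, on the diagonal if possible.

If this entry is $G_{ii}$, we make the other vectors $\tilde Q$-orthogonal to $\hat v_i$. If it is $G_{ij}$ with $i\neq j$, then $G_{ii},G_{jj}=o(G_{ij})$, and we make the other vectors orthogonal to both $\hat v_i$ and $\hat v_j$. In this case we next make $\hat v_i$ isotropic by adding $\lambda\hat v_j$, where
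$$\lambda=-\frac{G_{ii}}{G_{ij}}\Big(1+\sqrt{1-G_{ii}G_{jj}/G_{ij}^2}\Big)^{-1}.$$
We then make $\hat v_j$ isotropic by adding a multiple of the new $\hat v_i$. All these multipliers are bounded. The multipliers for the $v_i$ are given by the same formulas in the unnormalized Gram matrix. They lie in $\mathbb P_1$, because the radicand lies in $\mathbb P_1$ and tends to 1.

We repeat this step on the remaining vectors, stopping if their Gram matrix vanishes. Since $\tilde Q$ has one positive square, we reach an adapted basis in which
$$\tilde Q=g_1X_1^2-\sum_{i\ge2}g_iX_i^2\qquad\text{or}\qquad\tilde Q=g_1X_1X_2-\sum_{i\ge3}g_iX_i^2, \tag{4}$$
where $g_1>0$ and $g_i\ge0$ lie in $\mathbb P_1$. After sign changes, $\Gamma$ is given by $\tilde Q=0$ together with $X_1\ge0$ in the first case, and with $X_1,X_2\ge0$ in the second.

Let $X$ be the coordinate vector of $z$. Since $T_j(z^0)=(T_jz)^0$, we have $D(z-z^0)\le0$. Put $Y_i=X_i^0$ if $\deg X_i\in\mathbb Z$ and $Y_i=0$ otherwise, and put $h_i=X_i-Y_i$. Then $\deg h_i=\deg(X_i-X_i^0)$, so $D(h_iv_i)\le0$. Consequently, every coordinate vector $X'$ with
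$$|X_i'-Y_i|\lesssim|h_i|\quad\text{for all }i \tag{5}$$
satisfies (3). If also $X'\in\mathbb P_2^{n+1}$, the degrees in (3) lie in $\frac12\mathbb Z\cup\{-\infty\}$ and hence are at most $[d_j]$. Note that $h_i=o(Y_i)$ whenever $Y_i\ne0$.

Let $a=\tilde Q(Y)\in\mathbb P_1$. If $a=0$, take $X'=Y$. Otherwise $-a$ is the sum of the increments of the terms of (4) from $Y$ to $X$. Select a term whose increment has the sign of $-a$ and absolute value at least $|a|/(n+1)$. We put $X_i'=Y_i$ for all variables outside this term, and consider three cases.

*Case (i): the term is $gX_i^2$, where $g=\pm g_i$.* Here
$$Y_i^2-a/g=Y_i^2+\vartheta(X_i^2-Y_i^2),\qquad 0<\vartheta\le n+1,$$
is a positive element of $\mathbb P_1$. Let $X_i'$ be its square root with the sign of $X_i$. Then $X'\in\mathbb P_2^{n+1}$ lies in $\Gamma$ and satisfies (5).

*Case (ii): the term is $g_1X_1X_2$ and $(Y_1,Y_2)\ne0$.* After exchanging the two indices if necessary, $Y_1>0$ and $|a|\lesssim g_1Y_1|h_2|$. Put $X_2'=Y_2-a/(g_1Y_1)$ and $X_1'=Y_1$, so that (5) holds. If $Y_2>0$, the correction is $o(Y_2)$. If $Y_2=0$, the increment is $g_1X_1X_2\ge0$, so $a<0$. In both situations $X_2'\ge0$, and $X'$ lies in $\Gamma$.

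*Case (iii): the term is $g_1X_1X_2$ and $Y_1=Y_2=0$.* Now $0<-a\lesssim g_1X_1X_2$. Put $X_1'=\delta^{-[\deg X_1]}$ and $X_2'=-a/(g_1X_1')$. Then $X'\in\mathbb P_2^{n+1}$ lies in $\Gamma$, and
$$\deg X_2'=[\deg(a/g_1)-\deg X_1]\le[\deg X_2].$$
For $i=1,2$ we have $\deg X_i+\deg\ell_j(v_i)\le d_j$, and $\ell_j(v_i)\in\mathbb P_1$. Hence $\deg\ell_j(X_i'v_i)\le[d_j]$. The point with coordinates $Y$ also satisfies the rounded bounds, so $X'$ does too. □

The next example shows which orders the lower bound has to allow.

**Example 3.1** Fix $1\le j\le n$ and put $l=2n-1-j$. We construct a problem with $\gamma(f_\alpha)=2j/n$.

Let $d=\lfloor(n-1)/2\rfloor$ and $h_k(\mu)=(1+\mathrm i\mu)^{d+k}(1-\mathrm i\mu)^{d-k}$. The real polynomials
$$\sqrt d\,h_0,\ \operatorname{Re}h_1,\ \operatorname{Im}h_1,\ \dots,\ \operatorname{Re}h_d,\ \operatorname{Im}h_d$$
form a basis of the polynomials of degree at most $2d$. Append $\mu^{n-1}$ if $n$ is even. The resulting vector polynomial $p(\mu)=\sum_{i=0}^{n-1}p_i\mu^i$ has linearly independent coefficients. Since $|h_k|=h_0$, the polynomial $Q(p(\mu))$ equals $0$ for odd $n$ and $-\mu^{2n-2}$ for even $n$.

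Every symmetric matrix near $(\langle p_i,Jp_k\rangle)$ is the Gram matrix of a nearby basis. We may therefore perturb the $p_i$ so as to add $\kappa\mu^l$ to $Q(p(\mu))$, with a small $\kappa>0$. Then $p_0\in\partial\mathcal K\setminus\{0\}$ and $|Q(p(\mu))|\asymp|\mu|^l$ near zero. Define
$$Lp_0=0,\qquad Lp_i=Jp_{i-1}\quad(i\ge1),\qquad b=Jp_{n-1}.$$
For $x=\sum\xi_ip_i$ we have
$$J(y-\mu Jx)=\sum_{i<n-1}(\xi_{i+1}-\mu\xi_i)p_i+(1-\mu\xi_{n-1})p_{n-1}. \tag{6}$$
This vanishes at $x=\mu^{-n}p(\mu)$. Along this curve, as $\mu\downarrow0$, we have $t\asymp\mu^{-n}$ and $|\sigma|\asymp\mu^{n-1-j}$. Hence $E\asymp t^{j/n}$.

Conversely, suppose that $\Psi=o(t^{j/n})$ along a sequence with $t\to\infty$. Lemma 3.1 gives bounded $\mu$ with $E=o(t^{j/n})$, so $\rho:=\|y-\mu Jx\|\to0$. By (6), $x=\xi_0p(\mu)+O(\rho)$ and $\xi_0\mu^n\to1$. Thus $|\mu|\asymp t^{-1/n}$, and
$$E\gtrsim|\mu Q(x)|=|\mu\xi_0^2Q(p(\mu))|+O(t\rho)\asymp t^{j/n},$$
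a contradiction. Hence $\gamma(f_\alpha)=2j/n$.

For odd $n$ and $j=1$, we have $b\in\operatorname{int}\mathcal K$, so the problem is solvable and strictly feasible. For $n=3$, one may also take $p(\mu)=(1+2\mu^2,1,2\mu)$, for which $Q(p(\mu))=4\mu^4$. This gives
$$Lx+b=(2+x_2/2,\ -x_2/2,\ x_1-x_0),\qquad\gamma(f_\alpha)=2/3 .$$

**Theorem 3.1** *Let $\mathcal K$ be the Lorentz cone in $\mathbb R^n$, $n\ge3$. If $f_\alpha$ or $f_\beta$ is coercive, its growth order is at least $2/n$. Consequently, $\gamma_{\rm EP}(\mathcal K)=2/n$.*

*Proof* In view of Example 3.1, only the first assertion needs proof. Suppose that the order is less than $2/n$. We find an unbounded set of points $x$, with bounded $\mu$, on which $E$ is bounded. By Lemmas 2.1(a) and 3.1, this excludes coerciveness.

There is a semialgebraic arc $(x,\mu)$ with $t\to\infty$, $\mu$ bounded and $E(x,\mu)=o(t^{1/n})$. Let $x/t\to u$ and $\mu\to\mu_0$. Then
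$$u\in\mathcal K,\qquad\mu_0\ge0,\qquad Lu=\mu_0Ju,\qquad\mu_0\lambda_{\min}(u)=0 .$$
If $\mu$ is eventually constant, add $t^{-3}$ to it. We can then use $\delta=|\mu-\mu_0|$ as the parameter, so that $x\in\mathbb P^n$ and $\mu=\mu_0\pm\delta$. Put $N=L-\mu J$ and $N_0=L-\mu_0J$. Since $\det N$ is a polynomial of degree $n$ in $\delta$,
$$|\det N|\gtrsim\delta^n,\qquad\|N^{-1}\|\lesssim\delta^{-n}. \tag{7}$$

*Case (i): $\mu_0>0$ and $\ker N_0=\mathbb Ru$.* Let $P$ be the orthogonal projection onto the range of $N_0$. For small $\delta$, the map $PN$ is an isomorphism from $u^\perp$ onto this range. Hence there are analytic functions $p(\delta)\in u+u^\perp$ and $w(\delta)\in u^\perp$ with $PNp=0$, $P(Nw+b)=0$ and $p(0)=u$. Put
$$U=(Np,\ Q(p)),\qquad W=(Nw+b,\ 2\langle p,Jw\rangle).$$
For $\hat x=\tau p+w$ we have
$$\tau(\tau U+W)=\big(\tau(N\hat x+b),\ Q(\hat x)-Q(w)\big). \tag{8}$$
It suffices to keep (8) bounded while $\tau\to+\infty$ and $\delta$ tends to, or equals, zero. Since $U(0)=0$, we can take $\delta=0$ if $W(0)=0$.

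Otherwise let $\tau=\langle x,u\rangle\asymp t$. Then $x-\hat x\in u^\perp$ and $PN(x-\hat x)=P(Nx+b)$, so $\|x-\hat x\|\lesssim\|Nx+b\|$. Hence (8) is $o(\tau^{1/n})$. In particular $\tau U\to-W(0)\neq0$, so $\deg\tau=-\deg U$ is an integer, and it is at most $n$ by (7). Now $\tau^0/\tau\to1$ and $\tau^0U+W=(\tau U+W)^0$. Therefore $\tau^0(\tau^0U+W)$ has entries in $\mathbb P_1$ and degree less than $(\deg\tau)/n\le1$. It is thus bounded.

*Case (ii): Case (i) does not hold, and some $w\in\mathbb R^n$ satisfies*
$$N_0w+b=0,\qquad\mu_0\lambda_{\min}(w)=0. \tag{9}$$
If $\mu_0=0$, then $E(w+\tau u,0)$ is bounded for $\tau\ge0$. If $\mu_0>0$, choose a nonzero $h\in\ker N_0$ orthogonal to $u$. For each $\tau\ge0$, the line $w+\tau u+\mathbb Rh$ meets $\mathcal K$ and is not contained in it, so it meets $\partial\mathcal K$. These intersection points form an unbounded set on which $E(\cdot,\mu_0)=0$.

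*Case (iii): the system (9) has no solution.* For $z=(x,\sigma)$ put
$$Mz=(Nx,\mu\sigma),\qquad Tz=Mz+(b,0).$$
Every series $z$ in $\Gamma$ with $Tz\to0$ satisfies
$$\|z\|\to\infty,\qquad|\mu|\,\|z\|\gtrsim1,\qquad|\sigma|\lesssim\|z\|\,\|Tz\|. \tag{10}$$
Indeed, the limit of a bounded $z$ would solve (9). The second assertion is then clear if $\mu_0>0$. If $\mu_0=0$, it holds because $\|Lx+b\|$ is bounded away from zero. The third follows from the second.

It therefore suffices to find $z$ in $\Gamma$ such that $Tz\to0$, and such that $\|z\|\|Tz\|$ and $\mu_-\|z\|$ are bounded. Our arc gives $z$ in $\Gamma$ with $s:=\deg z>0$ and $\deg Tz<s/n-s$.

Suppose first that $\mu=-\delta$. Then $s\ge1$ by (10), and the last term of $E$ gives $2(s-1)<s/n$. Thus $s<6/5$ and $\deg Tz<-2/3$. Lemma 3.2 with $\omega=1/3$ gives $z'$ with $\deg z'\le1$ and $\deg Tz'\le-1$, as required.

Now suppose that $\mu>0$. Choose a rational $r\ge\deg Tz$ with $r+(1-1/n)s<0$. By averaging, $[r]+(1-1/n)[s]<0$ for some $\omega$, and then $[r]<0$. By Lemma 3.2 and (10), we may replace $z$ by a series in $\mathbb P_2^{n+1}$ whose degrees, again denoted by $s=\deg z$ and $r=\deg Tz$, satisfy
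$$s>0,\qquad r<0,\qquad r+s<s/n .$$
If $r+s\le0$ we are done, so assume $r+s>0$. As $\mu\gtrsim\delta$, (7) gives $\|M^{-1}\|\lesssim\delta^{-n}$, whence $s\le n$. Since $r,s\in\frac12\mathbb Z$, it follows that
$$r+s=\tfrac12,\qquad 2s\ge n+1. \tag{11}$$

Write $z=p+v$ with $p=z^0$. Both $Tp$ and $Mv$ have degree at most $r$. By (11), $\deg v\le r+n\le s-\frac12$. Hence $s=\deg p$ is an integer and $r$ is not, so
$$\deg Tp\le r-\tfrac12=-s. \tag{12}$$

It remains to move $p$ back to $\Gamma$. Separating integer and noninteger exponents in $\tilde Q(p+v)=0$ shows that $p$ and $v$ are $\tilde Q$-orthogonal and that $\tilde Q(v)=-\tilde Q(p)$. Let $v'=v-\lambda p$ be the component of $v$ orthogonal to $p$ in the Euclidean sense. Then $\lambda\to0$ and $\tilde Q(v')=-(1-\lambda^2)\tilde Q(p)$. Hence $|\tilde Q(p)|\lesssim\|v'\|^2$.

As $M$ is bounded, the product of its two smallest singular values is $\gtrsim|\det M|\gtrsim\mu\delta^n$. Comparing the area spanned by $p,v$ with that of its image, and using that $Mp$ is bounded, we obtain
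$$\mu\delta^n\|p\|\,\|v'\|\lesssim\|Mp\|\,\|Mv\|\lesssim\delta^{-r}.$$
By (11), $\deg(\mu v')\le r+n-s\le-\frac12$. Consequently $\mu|\tilde Q(p)|\lesssim\delta/\mu\lesssim1$.

Write $p=(x',\sigma')$. We have $v=o(\|z\|)$, and $\sigma=o(\|z\|)$ by (10). Hence $\lambda_{\max}(x')-\sigma'\asymp\|z\|$. Since
$$\tilde Q(p)=(\lambda_{\min}(x')-\sigma')(\lambda_{\max}(x')-\sigma'),$$
we get $\mu|\lambda_{\min}(x')-\sigma'|\lesssim\delta^s$. Together with (12), this shows that $z'=(x',\lambda_{\min}(x'))$ has $\deg z'=s$ and $\deg Tz'\le-s$, as required. □

Proposition 2.2 shows that over the orthant no order lies strictly between 0 and 2. Thus the dependence on the dimension in Theorem 3.1 has no counterpart for the classical linear complementarity problem.

## 4 Growth of $f_\alpha$ and $f_\beta$ over the Semidefinite Cone

We begin with the general lower bound, which is a routine consequence of effective quantifier elimination.

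**Lemma 4.1** *In every algebra of dimension $n$, a coercive $f_\alpha$, $f_\beta$ or $f_{\rm MS}$ has order at least $2^{-Cn}$.*

*Proof* The projections of $z$ are $z_+=v^2$ and $z_-=-w^2$, where $z=v^2-w^2$ and $\langle v^2,w^2\rangle=0$. Hence the set of $(t,a)$ such that $f(x)\le a$ for some $x$ with $\|x\|=t$ is defined by an existential formula with $O(n)$ variables and polynomials of degree at most 8. By [20, Theorem 14.16], it has a quantifier-free description by polynomials of degree at most $2^{Cn}$. Some nonzero one among them vanishes on the boundary curve $a=\min_{\|x\|=t}f(x)\asymp t^\gamma$ for large $t$. Two of its monomials must have the same order on this curve. Thus the denominator of $\gamma$ is at most $2^{Cn}$. □

The next lemma performs $m^2$ successive squarings inside the square of a matrix of order $O(m)$.

**Lemma 4.2** *Let $m\ge1$ and $\theta=2^{-m^2}/(2m^2+2)$. There are an injective linear map $z\mapsto Z(z)\in\mathbb S^l$, with $l\le Cm$, and linear maps $\mathcal A,\mathcal B$ such that*
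$$G(z,\varepsilon):=\mathcal A(Z(z)^2)+\mathcal B(z,\varepsilon)$$
*has the following properties.*

(a) $\|G(z,\varepsilon)\|\gtrsim|\varepsilon|^{2-\theta}$ *as $\varepsilon\to0$, uniformly for $z$ in a bounded set.*

(b) *As $\varepsilon\downarrow0$, there are $z(\varepsilon)\to0$ and scalars $\eta(\varepsilon)\asymp\varepsilon^{2-\theta}$ with $G(z(\varepsilon),\varepsilon)=\eta(\varepsilon)\mathcal A(I)$.*

*Proof* Let $R=2m^2+2$. Let $\mathcal I$ consist of $R$ and the numbers $2d-1$, $d^2$, $2d^2$ for $1\le d\le m$. Each $i\in\mathcal I\setminus\{1\}$ is a sum $i'+i''$ of two smaller members, and we fix one such representation.

The components of $z$ are $\lambda_i$ for $i\in\mathcal I$, the numbers $a_{kd}$ and $u_{kd}$ for $1\le k,d\le m$, and one more scalar $p$. Write $\lambda=\lambda_1$, and put $u_{kd}=0$ for indices out of range. List the $a_{kd}$ as $a_1,\dots,a_{m^2}$, put $a_{m^2+1}=\lambda$, and let $a_{kd}^+$ be the successor of $a_{kd}$ in this list. We let $G$ be the vector of residuals of the equations
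$$\lambda_i=\lambda_{i'}\lambda_{i''},\qquad\lambda_R=\varepsilon, \tag{13}$$
$$u_{kd}=a_{kd}\lambda_{d^2},\qquad\sum_{h\in\mathbb Z}u_{k+h,d+h}\,u_{k+h,d-h}=a_{kd}^+\lambda_{2d^2}, \tag{14}$$
$$pa_1=\varepsilon,\qquad p\lambda_R=0. \tag{15}$$

The right-hand sides in (14) are the entries of two products of an $m\times m$ matrix with a diagonal matrix. The sum in (14) is $(UV)_{k-d,k+d}$, where $U_{ij}=u_{j,j-i}$ and $V_{ji}=u_{j,i-j}$ for $-m\le i,j\le2m$. Thus the quadratic terms come from three matrix products of order $O(m)$ and from $O(m)$ scalar products. A product $AB$ is the upper right block of the square of
$$\begin{pmatrix}0&A&0\\A^T&0&B\\0&B^T&0\end{pmatrix}.$$
Let $Z$ be the direct sum of these matrices, of the scalars $\lambda_i$, and of one scalar zero. Then $Z$ is injective and $l\le Cm$. Let $\mathcal A$ read the products from the off-diagonal blocks, and also add the diagonal entry at the zero block to the last residual. That entry of $Z^2$ vanishes, so $G$ is unchanged, while $\mathcal A(I)$ is the last unit vector.

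If $u_{kd}=a_{kd}\lambda^{d^2}$, the identity $(d+h)^2+(d-h)^2=2d^2+2h^2$ shows that the sum in (14) equals
$$\lambda^{2d^2}\big(a_{kd}^2+\lambda^2P_{kd}(a,\lambda)\big) \tag{16}$$
for a polynomial $P_{kd}$.

(a) Suppose that $\rho:=\|G(z,\varepsilon)\|=o(|\varepsilon|^{2-\theta})$ along a sequence with $z$ bounded and $0\ne\varepsilon\to0$. By (13), $\lambda_i=\lambda^i+O(\rho)$ and $\lambda^R/\varepsilon\to1$. In particular $\rho=o(\lambda^{2m^2+2})$. Hence (14) and (16) give $a_i^2=a_{i+1}+O(\lambda^2)$ for all $i\le m^2$. Descending from $i=m^2$, we obtain $|a_i|\asymp|a_{i+1}|^{1/2}$, and so $|a_1|\asymp|\varepsilon|^\theta$. Now (15) gives $|p|\asymp|\varepsilon|^{1-\theta}$ and $\rho\ge|p\lambda_R|\asymp|\varepsilon|^{2-\theta}$, a contradiction.

(b) Let $\lambda=\varepsilon^{1/R}$ and $\lambda_i=\lambda^i$. For $a\in[0,1]^{m^2}$, define $a'$ by the descending recursion
$$a'_{m^2+1}=\lambda,\qquad a_i'=\big(a_{i+1}'-\lambda^2P_i(a,\lambda)\big)^{1/2}.$$
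For small $\lambda$, this is a continuous map of the cube into itself, and $a_i'\asymp(a'_{i+1})^{1/2}$ uniformly. By Brouwer's theorem it has a fixed point $a$. With $u_{kd}=a_{kd}\lambda^{d^2}$ and $p=\varepsilon/a_1$, all variables tend to zero, and all equations hold except the last. Its residual is $p\varepsilon\asymp\varepsilon^{2-\theta}$. □

We also need to extend a subspace to the graph of a transformation without creating better approximate solutions.

**Lemma 4.3** *Let $S$ be a nonzero subspace of $\mathbb V\times\mathbb V$ that meets $\{0\}\times\mathbb V$ only at zero. Let $s_0\in\mathbb V\times\mathbb V$ and $0<\theta<1$. Suppose that $\Delta(p)\gtrsim\|p\|^{\theta-1}$ for all large $p\in\pm s_0+S$. Then $S$ is contained in the graph $\mathcal G$ of a linear transformation such that $\mathcal G\cap\mathcal C=S\cap\mathcal C$, and the same estimate holds on $\pm s_0+\mathcal G$.*

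*Proof* Let $d=\dim S$. The semialgebraic set
$$\mathcal D=\{v-\xi-\varepsilon s_0:\ v\in\mathcal C,\ \xi\in S,\ \|\xi\|=1,\ |\varepsilon|\le1\}$$
has dimension at most $n+d$. Let $\Theta$ be its tangent cone at zero, generated by the limits of $v/\|v\|$ as $v\to0$ in $\mathcal D\setminus\{0\}$. These limits, paired with 0, lie in the frontier of $\{(v/\|v\|,\|v\|):v\in\mathcal D\setminus\{0\}\}$. The frontier of a semialgebraic set has smaller dimension than the set [19], so $\dim\Theta\le n+d$.

The cones $\mathcal C+S$ and $S+(\{0\}\times\mathbb V)$ also have dimension at most $n+d$. Hence a generic subspace $W$ of dimension $n-d$ meets each of these three cones only at zero. Then $\mathcal G=S\oplus W$ is a graph, and $\mathcal G\cap\mathcal C=S\cap\mathcal C$.

Suppose that $p=\pm s_0+\xi+w$, with $\xi\in S$ and $w\in W$, runs through a sequence with $\|p\|\to\infty$ and $\Delta(p)=o(\|p\|^{\theta-1})$. Its limit directions lie in $\mathcal G\cap\mathcal C\subset S$, so $w=o(\|\xi\|)$. Let $p^*$ be a nearest point of $\mathcal C$ to $p$, and put
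$$v=p^*-(\pm s_0+\xi)=(p^*-p)+w .$$
Then $v/\|\xi\|$ lies in $\mathcal D$ and tends to zero. Since $W\cap\Theta=\{0\}$,
$$\Delta(\pm s_0+\xi)\le\|v\|\lesssim\operatorname{dist}(v,W)\le\Delta(p)=o(\|\xi\|^{\theta-1}).$$
This contradicts the hypothesis. □

**Proposition 4.1** *Let $\theta$ and $l$ be as in Lemma 4.2, and let $q\ge2l+2$. There are data $(L,b)$ on $\mathbb S^q$ such that:*

(a) *every nonzero pair $(X,LX)\in\mathcal C$ is strictly complementary;*

(b) $\Delta(X,LX\pm b)\gtrsim\|X\|^{\theta-1}$ *for all large $X$;*

(c) *along some sequence with $\|X\|\to\infty$,*
$$\Psi(X,LX+b)\lesssim\|X\|^\theta,\qquad\|\phi_{\rm MS}(X,LX+b)\|\lesssim\|X\|^{2\theta-2}.$$

*Proof* For scalars $\tau,z_0$, a vector $z$ and $H\in\mathbb S^{l+1}$, put $\hat Z=\operatorname{diag}(z_0,Z(z))$ and
$$X=\begin{pmatrix}\tau I&\hat Z\\\hat Z&H\end{pmatrix}\oplus\tau I,\qquad Y=\begin{pmatrix}H&-\hat Z\\-\hat Z&\tau I\end{pmatrix}\oplus0,$$
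where the last blocks have order $q-2l-2$. Then
$$XY=\begin{pmatrix}\tau H-\hat Z^2&0\\\hat ZH-H\hat Z&\tau H-\hat Z^2\end{pmatrix}\oplus0. \tag{17}$$
Let $H'$ be the trailing $l\times l$ block of $H$. Let $S_\varepsilon$ be the affine space of all such pairs with
$$\operatorname{tr}H=z_0,\qquad\mathcal A(H')+\mathcal B(z,\varepsilon)=0 .$$

We first exhibit points of $S_1$. For large $\tau$, take $z=\tau z(1/\tau)$ and $\eta=\eta(1/\tau)$ from Lemma 4.2(b), and let $H=\hat Z^2/\tau-\tau\eta I$. The second constraint then holds. The first reads $z_0^2-\tau z_0+o(\tau^2)=0$, where the constant term does not involve $z_0$, so it has a real root $z_0=o(\tau)$. By (17), $X$ and $Y$ commute and $\|XY\|\lesssim\tau^\theta$. Also $\|X\|\asymp\tau$ and $X+Y\succeq(\tau/2)I$. Hence, in a common eigenbasis, one member of each pair of eigenvalues is at least $\tau/4$ and the other is $O(\tau^{\theta-1})$. Using Lemma 2.1(b) for each pair, we get
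$$\Psi(X,Y)\lesssim\tau^\theta,\qquad\|\phi_{\rm MS}(X,Y)\|\lesssim\tau^{2\theta-2}. \tag{18}$$

Next let $(X,Y)\in S_0\cap\mathcal C$. Then $\tau\ge0$ and $H\succeq0$. If $\tau=0$, then $\hat Z=0$ by (17), so $\operatorname{tr}H=0$ and the pair is zero. Thus every nonzero pair in $S_0\cap\mathcal C$ has $\tau>0$ and $X+Y\succeq\tau I$.

Finally, suppose that $\Delta(X,Y)=o(\|X\|^{\theta-1})$ along a sequence in $S_{\pm1}$ with $\|X\|\to\infty$. Its limit directions lie in $S_0\cap\mathcal C$, so $\tau\asymp\|X\|$ and $z/\tau$ is bounded. By (17) and Lemma 2.1(c),
$$G(z/\tau,\pm1/\tau)=\tau^{-2}\mathcal A\big(Z(z)^2-\tau H'\big)=o(\tau^{\theta-2}),$$
contrary to Lemma 4.2(a).

Since $X$ determines $Y$ linearly, Lemma 4.3 applies with $S=S_0$ and any $s_0\in S_1$. Define $(L,b)$ so that $s_0+\mathcal G$ is the graph of $X\mapsto LX+b$. Then (a) and (b) follow from Lemma 4.3, and (c) follows from (18). □

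**Theorem 4.1** *For all large $q$, the positive semidefinite cone $\mathcal K\subset\mathbb S^q$ satisfies*
$$2^{-Cq^2}\le\gamma_{\rm EP}(\mathcal K)\le2^{-cq^2}.$$

*Proof* The lower bound is Lemma 4.1. For the upper bound, take the data of Proposition 4.1, with $m$ proportional to $q$. Suppose that $\Psi(X,LX+b)=o(\|X\|^\theta)$ along a sequence with $\|X\|\to\infty$. Its limit directions are strictly complementary by (a). Lemma 2.1(c) then gives $\Delta=o(\|X\|^{\theta-1})$ along a subsequence, contrary to (b). Together with (c), this shows that $\gamma(f_\alpha)=2\theta=2^{-m^2}/(m^2+1)$. □

## 5 Growth of $f_{\rm MS}$

In [6], the coerciveness of $f_{\rm MS}$ is derived from that of the natural residual. This method cannot go beyond the $R_0$-property, since the natural residual is bounded on $\mathbb R_+u$ whenever $(u,Lu)\in\mathcal C$. The next lemma shows that $\phi_{\rm MS}$ has an additional term, which measures the failure of $x$ and $y$ to commute. On $\mathcal L^n$, put
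$$E'(x,y,\mu):=\|x\|\,\|\bar y+\mu\bar x\|+\lambda_{\min}(x)^2+(y_0-\mu x_0)^2 .$$

**Lemma 5.1** *Let $\mathbb V=\mathcal L^n$, $u\in\partial\mathcal K\setminus\{0\}$ and $\mu_0>0$. In a conic neighborhood of $(u,\mu_0Ju)$, we have $\|\phi_{\rm MS}(x,y)\|\lesssim E'(x,y,\mu)$ for bounded $\mu$. The reverse estimate holds for $\mu=-\langle\bar x,\bar y\rangle/\|\bar x\|^2$.*

*Proof* By homogeneity we may assume $\|x\|=1$. Take the special value of $\mu$ and write
$$y=\mu Jx+\nu e+w,\qquad\nu=y_0-\mu x_0,\qquad w=(0,\bar y+\mu\bar x).$$
Then $\bar w\perp\bar x$, so $w$ lies in the off-diagonal Peirce space of $x$. Put $\sigma=\lambda_{\min}(x)$ and $\lambda=\lambda_{\max}(x)$. Locally, $\mathcal C$ is given by $\sigma=\nu=0$ and $w=0$, and $\Delta\asymp|\sigma|+|\nu|+\|w\|$.

If $w=0$, then $x$ and $y$ share a Jordan frame, with eigenvalue pairs $(\lambda,\mu\sigma+\nu)$ and $(\sigma,\mu\lambda+\nu)$. Lemma 2.1(b) gives $\phi_{\rm MS}=O(\sigma^2+\nu^2)$. At a point of $\mathcal C$, the divided difference formula shows that the derivative of $\phi_{\rm MS}$ with respect to $y$ in the direction $w$ is $\kappa w$, where
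$$\kappa=\frac\lambda{2\alpha}\Big(\alpha-\frac\alpha{1+\alpha\mu}+\frac{\mu^2}{\alpha+\mu}-\mu\Big)=\frac{(\alpha^2-1)\lambda\mu}{2(1+\alpha\mu)(\alpha+\mu)}\ne0 .$$
By smoothness, $\phi_{\rm MS}=\kappa w+O(\Delta^2)$. Since also $\Delta^2\lesssim\|\phi_{\rm MS}\|$, we obtain $\|\phi_{\rm MS}\|\asymp\|w\|+\sigma^2+\nu^2$.

For any other bounded $\mu'$, we have $\|\bar y+\mu'\bar x\|\asymp\|w\|+|\mu'-\mu|$. Hence $E'(x,y,\mu)\lesssim E'(x,y,\mu')$. □

**Example 5.1** Let $k=n-1\ge2$ and $1\le j\le k/2$, and put $v(\eta)=(1,\eta,\dots,\eta^{k-1})$. Choose $h\in\mathbb R^k$ so that
$$\langle h,v(\eta)\rangle=\eta\|v(\eta)\|+\eta^{k-j}+O(\eta^k)\qquad\text{as }\eta\to0 .$$
Define $y=Lx+b$ by
$$y_0=x_0+\langle h,\bar x\rangle,\qquad\bar y=-\bar x-(x_2,\dots,x_k,1).$$
We claim that $\gamma(f_{\rm MS})=4j/(n-1)$.

Take $\bar x=\eta^{-k}v(\eta)$, $x_0=\|\bar x\|$ and $\mu=1+\eta$, with $\eta\downarrow0$. Then $\bar y+\mu\bar x=0$ and $E'\asymp\eta^{-2j}\asymp t^{2j/k}$, where $t=\|x\|$. By Lemma 5.1, $\gamma(f_{\rm MS})\le4j/k$.

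Conversely, suppose that $\|\phi_{\rm MS}\|=o(t^{2j/k})$ along a sequence with $t\to\infty$ and $x/t\to u$. Since $L$ is invertible, $Lu\ne0$, and Lemma 5.1 gives $\mu=1+\eta$ with $E'=o(t^{2j/k})$. In particular $\bar y+\mu\bar x\to0$, so $\bar x=x_1v(\eta)+o(1)$ and $x_1\eta^k\to1$. With $\sigma=\lambda_{\min}(x)$ and $\nu=y_0-\mu x_0$, we get
$$\nu+\eta\sigma=x_1\langle h,v(\eta)\rangle-\eta|x_1|\,\|v(\eta)\|+o(1).$$
The absolute value of the right-hand side is $\asymp t|\eta|^{k-j}$ if $x_1>0$, and $\asymp t|\eta|$ if $x_1<0$. In both cases $\sigma^2+\nu^2\gtrsim t^{2j/k}$, a contradiction.

For $n=3$ the mapping is $(x_0+2x_2,\,-x_1-x_2,\,-x_2-1)$. Its function $f_{\rm MS}$ is coercive, although $u=(1,1,0)$ violates the $R_0$-property.

**Theorem 5.1** *For the Lorentz cone $\mathcal K$ in $\mathbb R^n$, $n\ge3$,*
$$\frac4{6n+1}\le\gamma_{\rm MS}(\mathcal K)\le\frac4{n-1}.$$

*Proof* Example 5.1 gives the upper bound. Suppose that $\gamma(f_{\rm MS})=2\theta$ with $0<\theta<2/(6n+1)$. Take a semialgebraic arc with $t=\|x\|\to\infty$, $x/t\to u$ and $\|\phi_{\rm MS}(x,y)\|\asymp t^\theta$, where $y=Lx+b$. If $Lu=0$, then $f_{\rm MS}$ is bounded on $\mathbb R_+u$ by Lemma 2.1(b). Hence $u\in\partial\mathcal K$ and $Lu=\mu_0Ju$ with $\mu_0>0$. Lemma 5.1 gives $\mu\to\mu_0$ with $E'\lesssim t^\theta$. We parametrize by $\delta=|\mu-\mu_0|$ as in the proof of Theorem 3.1.

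The linear system $\bar y+\mu_0\bar x=0$ has no solution $w$, since otherwise $E'$, and hence $f_{\rm MS}$, would be bounded on $w+\mathbb R_+u$. Therefore every series $x$ with $\bar y+\mu\bar x\to0$ has degree at least 1.

Let $s=\deg x\ge1$ and $g=\theta s$. Then
$$\deg(\bar y+\mu\bar x)\le g-s,\qquad\deg\lambda_{\min}(x)\le g/2,\qquad\deg(y_0-\mu x_0)\le g/2 .$$
By (7), $s\le n+g/2$. Hence $g\le2n\theta/(2-\theta)<1/3$.

The numbers $[s]+[g-s]$ and $[g/2]$ are nonnegative multiples of $1/2$, and their sum has mean $3g/2<1/2$. So both vanish for some $\omega$. Lemma 3.2 now gives a series $x'$ for which $E'$ is bounded and $\deg(\bar y'+\mu\bar x')\le-[s]\le-1$. This series is unbounded, and its limit direction $u'\in\partial\mathcal K$ satisfies $Lu'=\mu_0Ju'$. By Lemma 5.1, $f_{\rm MS}(x')$ is bounded, contradicting coerciveness. □

**Theorem 5.2** *For all large $q$, the positive semidefinite cone $\mathcal K\subset\mathbb S^q$ satisfies*
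$$2^{-Cq^2}\le\gamma_{\rm MS}(\mathcal K)\le2^{-cq^2}.$$

*Proof* The lower bound is Lemma 4.1. Take $(L,b)$ and $\theta$ from Proposition 4.1 on $\mathbb S^{q-2}$, with $m$ proportional to $q$. We first consider the affine mapping $F(x,X)=(y,Y)$ on $\mathcal L^3\times\mathbb S^{q-2}$ given by
$$y=(3x_1-x_0-\operatorname{tr}X,\ -x_1-x_2,\ -x_2-1),\qquad Y=LX+x_2b .$$

Consider a nonzero solution of the homogeneous problem, in which the constant $-1$ is omitted. The vectors $\bar x$ and $\bar y$ are parallel, which forces $x_2=0$. If $x_1\le0$, then $y_0\ge0$ forces $x=0$ and $X=0$. So $x_1>0$, and complementarity gives $x_0=y_0=x_1=\operatorname{tr}X$. By Proposition 4.1(a), the solution is strictly complementary.

Suppose that $\|\phi_{\rm MS}\|=o(t^\theta)$ along a sequence with $t=\|(x,X)\|\to\infty$ and convergent directions. Then $x_1\asymp\|X\|\asymp t$. By Lemma 5.1, $\bar y+(1+\eta)\bar x\to0$ for some bounded $\eta$. That is, $\eta x_1-x_2\to0$ and $\eta x_2\to1$, so $|x_2|\asymp t^{1/2}$. Proposition 4.1(b), applied to $X/|x_2|$, gives
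$$\Delta(X,Y)\gtrsim|x_2|\,\big(t/|x_2|\big)^{\theta-1}\asymp t^{\theta/2}.$$
This contradicts Lemma 2.1(b).

Conversely, let $X'$ run through the sequence of Proposition 4.1(c), so that $\operatorname{tr}X'\asymp\|X'\|$. By continuity we can choose $x_2\asymp\|X'\|$ with
$$3x_2-(2+1/x_2)\sqrt{x_2^2+1}=\operatorname{tr}X'.$$
Put $x_1=x_2^2$, $x_0=\|\bar x\|$ and $X=x_2X'$. Then $y=(1+1/x_2)Jx$, so $\phi_{\rm MS}(x,y)=0$. Moreover,
$$\|\phi_{\rm MS}(X,Y)\|\lesssim x_2^2\|X'\|^{2\theta-2}\asymp t^\theta .$$
Hence the merit function of $F$ has order $2\theta$.

Finally, since $\mathcal L^3\cong\mathbb S^2$, the product algebra is a subalgebra of block diagonal matrices in $\mathbb S^q$. Write $U=U_{\rm d}+U_{\rm o}$ for the block diagonal and off-diagonal parts of $U\in\mathbb S^q$. Extend $F$ by $U\mapsto V=F(U_{\rm d})+U_{\rm o}$. The order of the extension is at most $2\theta$.

A solution of its homogeneous problem satisfies $0=\langle U_{\rm d},V_{\rm d}\rangle+\|U_{\rm o}\|^2$ with $U_{\rm d},V_{\rm d}\succeq0$. So $U_{\rm o}=0$, and every nonzero solution is one of the strictly complementary solutions found above. Consider pairs with $U_{\rm o}=V_{\rm o}$ near such a solution. The off-diagonal part of $U\circ V$ is $(U_{\rm d}+V_{\rm d})\circ U_{\rm o}$, so
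$$\|U_{\rm o}\|^2\lesssim\Delta(U,V)^2\lesssim\|\phi_{\rm MS}(U,V)\|.$$
The block diagonal part of $\phi_{\rm MS}(U,V)$ is smooth. It is even in $U_{\rm o}$, as conjugation by $\operatorname{diag}(I,-I)$ shows. It therefore equals $\phi_{\rm MS}(U_{\rm d},V_{\rm d})+O(\|U_{\rm o}\|^2)$, and
$$\|\phi_{\rm MS}(U_{\rm d},V_{\rm d})\|\lesssim\|\phi_{\rm MS}(U,V)\|.$$
By homogeneity, a sequence with $\|U\|\to\infty$ and $\|\phi_{\rm MS}(U,V)\|=o(\|U\|^\theta)$ would yield such a sequence for $F$. Hence the extension also has order $2\theta$. □

Proposition 2.1 and Examples 3.1 and 5.1 also identify all the orders that occur.

**Corollary 5.1** *As the symmetric cone and the data $(L,b)$ vary, the growth orders of the coercive functions $f_\alpha$ form the set $\{4\}\cup(\mathbb Q\cap(0,2])$. The same holds for $f_\beta$ and $f_{\rm MS}$. Each of these orders occurs over some Lorentz cone.*

## 6 Conclusions

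We have determined the limits of the coerciveness theorems of [6] for linear problems. Quartic growth holds exactly under the $R_0$-property. Without this property, both classes of merit functions can remain coercive over the Lorentz and semidefinite cones, but their order is at most two. Coerciveness alone guarantees the order $2/n$ for the EP merit functions over the Lorentz cone of dimension $n\ge3$, and nothing better. Over the semidefinite cone of large order $q$, it guarantees only $2^{-\Theta(q^2)}$ for either class. We have not determined the constant in this last exponent, and we have determined $\gamma_{\rm MS}$ for the Lorentz cone only up to an absolute factor.
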